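\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\vg{{\bar \nu}}
\def\PP{{\cal P}}

\title{The cost of making a network invulnerable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vulnerability of a network, as defined by Bozzo, Franceschet and Rinaldi, is the largest value of $|S|-|N(S)|$ over its non-empty independent sets. We ask how many links must be added to a network with $n$ nodes to bring its vulnerability down to $-k$, where $0\le k\le n-2$ and any two non-adjacent nodes may be linked. We give a formula whose value lies between the optimal numbers of links for the targets $-k+1$ and $-k$, and within $2k+2$ of the latter. A polynomial algorithm reaches $-k+1$ with no more links than the optimum for $-k$, and reaches $-k$ with at most $2k+2$ further links. When $k$ is part of the input, and unless ${\rm P}={\rm NP}$, the lost unit cannot be recovered and the additive error can be improved only by a constant factor.
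\end{abstract}

\section{Introduction}

A group of actors is in a weak position when its members have no ties among themselves and depend on a smaller group of neighbors. Bozzo, Franceschet and Rinaldi \cite{BFR} call the former victims and the latter executioners. They define the vulnerability of a network as the largest excess of victims over executioners, and compute it in polynomial time. They also observe that new links can free the victims, and that the effect depends on where the links are placed.

In this paper we ask how many new links are needed. We are given a simple undirected graph with $n$ nodes and an integer $k$ with $0\le k\le n-2$. Any missing edge may be added at unit cost, and the vulnerability must become at most $-k$. To our knowledge this problem has not been studied before.

We find that, up to a small error, there are only two reasons why many links may be needed. The first is the presence of disjoint groups of victims, since a link has only two ends to offer them. The second is the presence of a set of low-degree nodes that are already linked to each other, and whose further links are of little use to the rest of the network. We combine the two in a lower bound and show that it is within $2k+2$ of the optimum on every graph, and within $k+2$ if $n\ge 2k+3$. The error does not depend on the size of the network or on its initial vulnerability. The proof is a polynomial algorithm. Before its last step, the algorithm has spent no more than the lower bound and has already brought the vulnerability to at most $-k+1$.

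We then show that these guarantees are essentially the best possible when $k$ is part of the input. For some constant $c>0$, it is NP-hard to approximate the optimum with additive error $ck$. This holds for $k=n-5$, and also for $k\le n^{\gamma}$ with any fixed $\gamma>0$. We leave open whether the exact optimum can be found in polynomial time for a fixed $k\ge1$.

Section \ref{informal} describes the problem informally. Section \ref{formal} contains the results and their proofs, and Section \ref{examples} applies them to some examples. Section \ref{related} discusses earlier work, and Section \ref{conclusion} concludes.

\section{Application domains} \label{informal}

The target $-k$ has a meaning in both of the scenarios of \cite{BFR}. If links represent control, it requires the neighbors of every group of mutually isolated actors to outnumber the group by at least $k$. If links represent support, it requires that everybody can still be assigned a different helping neighbor after any $k$ actors have left the network.

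Take the star with six leaves, which has vulnerability $5$. Three links that pair the leaves bring the vulnerability to $-1$. To reach $-2$ each leaf needs two new neighbors, so six links are necessary. Two triangles on the leaves succeed. A hexagon gives the same degrees but fails, since three alternate leaves then have only four neighbors. Thus it is not enough to decide how many new links each actor receives: the ends of the links must also be paired correctly.

Sometimes they cannot be paired at all. Think of a small closed community in which everybody knows everybody else. Each member needs new contacts, but no new link can serve two members. Its members should therefore be linked to outsiders who also profit from the link, and this must be arranged before the outsiders are paired among themselves. Our algorithm proceeds in this order.

\section{Reducing the vulnerability of a network} \label{formal}

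Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, not necessarily connected. We write $d_i$ for the degree of node $i$, $N(S)$ for the set of nodes with a neighbor in $S$, and $N(i)$ for $N(\{i\})$. Following \cite{BFR}, let $v_G(S)=|S|-|N(S)|$, and let the {\em vulnerability} $\vg_G$ be the maximum of $v_G(S)$ over the non-empty independent sets. A {\em new edge} is a pair of non-adjacent nodes. For a set $F$ of edges, $d_F$ is its degree vector. For a vector $m$ we write $m(S)=\sum_{i\in S}m_i$, and $\chi_i$ is the unit vector of node $i$.

Throughout, $0\le k\le n-2$. For an integer $j\le n-2$, let $a_j(G)$ be the least size of a set $F$ of new edges with $\vg_{G+F}\le -j$. It exists because the complete graph has vulnerability $2-n$. For any integer $j$, let
$$t_j(G)=\max\sum_{S\in{\cal F}}\bigl(j+v_G(S)\bigr),$$
where ${\cal F}$ ranges over the families, possibly empty, of pairwise disjoint non-empty independent sets. For $X\subseteq V$, let $\bar e(X)$ be the number of non-adjacent pairs in $X$, and define
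\begin{equation} \label{eq:phi}
\Phi_k(G,X)=\sum_{i\in X}(k+1-d_i)-\bar e(X)+\frac12\,t_{k-|X|}(G-X).
\end{equation}
Our estimate of $a_k(G)$ is $\Phi_k(G)=\max_{X\subseteq V}\Phi_k(G,X)$.

\subsection{Patterns, covers and the lower bound}

For $x\in\{-1,0,1\}^V$, let $x^+$ and $x^-$ be the sets of its positive and negative nodes. We call $x$ a {\em pattern} of $G$ if $x^+\ne\emptyset$ and $N(x^+)\subseteq x^-$. The positive nodes play the victims and the negative nodes the executioners. The {\em deficit} of $x$ is
$$\delta(x)=k+\sum_{i\in V}x_i ,$$
so the largest deficit of a pattern is $k+\vg_G$. Changing a positive entry to $0$, or any entry to $-1$, turns a pattern into a pattern, provided that some positive entry remains. Adding edges can destroy patterns but cannot create them.

A {\em cover} of a family of patterns is a vector $m\in\mathbb{Z}_{\ge0}^V$ such that the {\em slack} $h(x)=m(x^+)-\delta(x)$ is non-negative on the family. A cover of $G$ is a cover of all its patterns. We say that node $i$ holds $m_i$ {\em tokens}, each standing for one end of a future edge. A pattern is {\em tight} if its slack is $0$. A cover is {\em minimal} if no token can be removed, that is, if every node with a token is positive in some tight pattern of the family.

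For two patterns $x,y$, let $D=\{i: x_iy_i=-1\}$ be their {\em conflict set}. We use three operations:
\begin{itemize}
\item $x\sqcap y$ equals $x$ where $x$ and $y$ agree, and is $0$ elsewhere;
\item $x\sqcup y$ is the vector of the signs of $x+y$;
\item $x\ominus y$ is $0$ on $D$ and equals $x$ elsewhere.
\end{itemize}
If a node is positive in $x$ and not negative in $y$, its neighbors are negative in $x$ and not positive in $y$. It follows that each of these vectors is a pattern as soon as it has a positive entry. In particular, all are patterns if $x^+\cap y^+\ne\emptyset$. Checking one coordinate at a time gives
\begin{align}
\delta(x\sqcap y)+\delta(x\sqcup y)&=\delta(x\ominus y)+\delta(y\ominus x)=\delta(x)+\delta(y), \label{eq:delta}\\
h(x\sqcap y)+h(x\sqcup y)&=h(x\ominus y)+h(y\ominus x)=h(x)+h(y)-m(D). \label{eq:slack}
\end{align}

\begin{proposition} \label{covers}
Covers have the following properties.
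\begin{enumerate}
\item A vector $m\in\mathbb{Z}_{\ge0}^V$ covers $G$ if and only if $m_i+d_i\ge k+1$ for all $i$, and $\delta(x)\le0$ for all patterns with $m(x^+)=0$.
\item If $r$ covers $G+F$, then $r+d_F$ covers $G$. This holds for every integer $k$.
\item Let $m$ cover $G$ and let $x$ be tight. Then $x^-=N(x^+)$, and if $i\in x^+$ has $m_i\ge2$ then $x^+=\{i\}$.
\item Let $m$ be a minimal cover of $G$ and let $m_i\ge1$. Then $i$ is positive in a tight pattern whose other positive nodes hold no tokens. If $m_i\ge2$, then $m_i=k+1-d_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
The conditions of item 1 are clearly necessary. Assume them and let $x$ be a pattern. If some positive node holds no token, set to $0$ all the positive nodes that hold tokens. The resulting pattern has deficit at most $0$, so $\delta(x)\le m(x^+)$. Otherwise, for any $i\in x^+$, we have $\delta(x)\le k+|x^+|-d_i\le m_i+|x^+|-1\le m(x^+)$.

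For item 2 it suffices to take $F=\{ij\}$. Let $x$ be a pattern of $G$ but not of $G+ij$, say with $x_i=1$ and $x_j\ge0$. Setting $x_j$ to $-1$ gives a pattern of $G+ij$. Hence $\delta(x)\le r(x^+)+1+x_j=(r+d_F)(x^+)$.

Now let $x$ be tight. A negative node outside $N(x^+)$ could be set to $0$, giving negative slack. If $i$ is one of several positive nodes, setting it to $0$ gives a pattern of slack $1-m_i$. So $m_i\le1$, and the new pattern is tight if $m_i=1$. This proves items 3 and 4.
\end{proof}

For $X\subseteq R\subseteq V$, let $\PP_G(X,R)$ be the family of the patterns that are negative on all of $X$ and have no positive node in $R$. Let $\tau_G(X,R)$ be the largest total deficit of a subfamily whose positive sets are pairwise disjoint. From the definitions, $\tau_G(X,X)=t_{k-|X|}(G-X)$, and in particular $\tau_G(\emptyset,\emptyset)=t_k(G)$.

\begin{proposition} \label{minmax}
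Every cover of $\PP_G(X,R)$ has at least $\tau_G(X,R)$ tokens, and every minimal cover has exactly this number. One can test whether a vector is a cover, and find a minimal cover, in polynomial time.
\end{proposition}
\begin{proof}
The first claim is immediate. Given a minimal cover $m$, choose as few tight patterns of the family as possible so that their positive sets contain all the nodes with tokens. Suppose two of them, $x$ and $y$, share a positive node. Then $x\sqcap y$ and $x\sqcup y$ are in the family, so by (\ref{eq:slack}) the pattern $x\sqcup y$ is tight and $m(D)=0$. It could replace both $x$ and $y$, a contradiction. Hence the positive sets are disjoint, and the total deficit is $m(V)$.

To minimize the slack of a vector $m$, try each node $i\notin R$ as a positive node. Setting to $0$ the other positive nodes with tokens does not increase the slack. So we have to maximize $|S|-|N(S)\setminus(N(i)\cup X)|$ over the independent sets $S$ of nodes without tokens outside $R\cup N(i)\cup\{i\}$. Independence need not be imposed, since replacing $S$ by $S\setminus N(S)$ does not decrease this value. What remains is the deficiency of a bipartite graph, which is given by a maximum matching \cite{LP}. A minimal cover is found by giving $k+1$ tokens to each node and removing tokens while possible.
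\end{proof}

\begin{corollary} \label{lower}
We have $\Phi_k(G)\le a_k(G)$.
\end{corollary}
\begin{proof}
Let $\vg_{G+F}\le-k$ and $X\subseteq V$. All degrees in $G+F$ are at least $k+1$, and at most $\bar e(X)$ edges of $F$ lie inside $X$. So at least $\sum_{i\in X}(k+1-d_i)-\bar e(X)$ edges of $F$ meet $X$. Let $F_0$ consist of the other edges of $F$. With $k-|X|$ in place of $k$, the zero vector covers $(G-X)+F_0$. By item 2 of Proposition \ref{covers}, $d_{F_0}$ then covers $G-X$, and so $2|F_0|\ge t_{k-|X|}(G-X)$.
\end{proof}

\subsection{Pairing the tokens}

Let $r$ be a cover of a graph $H$. We say that two distinct non-adjacent nodes $i,j$ with tokens {\em can be paired} if $r-\chi_i-\chi_j$ covers $H+ij$. The next result describes the situation in which no pairing is possible.

\begin{proposition} \label{stuck}
Let $r$ be a minimal cover of $H$, let $U$ be its support, and let $q=|U|$. If no two nodes can be paired, then:
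\begin{enumerate}
\item $r_i\le k+2-q$ for all $i\in U$, and in particular $q\le k+1$;
\item every pattern of deficit at least $2$ has only one positive node.
\end{enumerate}
\end{proposition}
\begin{proof}
For distinct $i,j\in U$ there is a tight pattern with $x_ix_j=-1$. If they are adjacent, any tight pattern that is positive at $i$ will do. If not, some pattern of $H+ij$ has negative slack after the two tokens are removed. It is positive at one of the two nodes, hence negative at the other, and it was tight.

Fix $i\in U$. If $x,y$ are tight and positive at $i$, then by (\ref{eq:slack}) the pattern $x\sqcup y$ is tight and the conflict set misses $U$. Combining all such patterns, we get a tight pattern $x^i$ that is positive at $i$ and is negative at every node of $U$ at which one of them is negative. Let $S_i$ be its positive set, so that its negative set is $N(S_i)$.

For distinct $i,j\in U$, the conflict set of $x^i$ and $x^j$ contains $i$ or $j$. The right-hand side of (\ref{eq:slack}) is therefore negative. It follows that $S_i\cap S_j=\emptyset$, and that one of $x^i\ominus x^j$ and $x^j\ominus x^i$ has no positive entry. Thus $S_i\subseteq N(S_j)$ or $S_j\subseteq N(S_i)$. We claim that
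\begin{equation} \label{eq:meet}
|N(S_i)\cap S_j|\ge\min\{|S_i|,|S_j|\}.
\end{equation}
This is clear if $S_j\subseteq N(S_i)$. Otherwise $S_i\subseteq N(S_j)$, and $x^j\ominus x^i$ is a pattern of deficit $\delta(x^j)+|S_i|-|N(S_i)\cap S_j|$. This deficit is at most $r(S_j)=\delta(x^j)$, which proves (\ref{eq:meet}).

If $|S_i|\le|S_j|$ for some $j\ne i$, then (\ref{eq:meet}) gives $|N(S_i)|\ge|S_i|+q-2$, and so $r_i\le\delta(x^i)\le k+2-q$. If $q\ge2$ and $S_i$ is the unique largest set, then $|S_i|\ge2$. Hence $r_i=1\le r_j\le k+2-q$ for any other $j\in U$. If $q=1$, then $r_i\le k+1$ by item 4 of Proposition \ref{covers}. This proves item 1.

For item 2, take a pattern $x$ with $\delta(x)\ge2$ and $|x^+|\ge2$, with $x^+$ as small as possible. It has two positive nodes $i,j\in U$, since otherwise setting one positive node to $0$ would leave a pattern with positive deficit and no tokens. We may assume that a tight pattern $y$ has $y_i=1$ and $y_j=-1$. Both $x\ominus y$ and $y\ominus x$ are positive at $i$. Since $\delta(y\ominus x)\le r(y^+)=\delta(y)$, identity (\ref{eq:delta}) gives $\delta(x\ominus y)\ge2$. The pattern $x\ominus y$ is $0$ at $j$, so by the choice of $x$ its only positive node is $i$. Then $r_i\ge2$, so $y^+=\{i\}$ and $j\in y^-=N(i)$. This is impossible, because $x^+$ is independent.
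\end{proof}

Nodes that are left with a single token can be served one at a time.

\begin{proposition} \label{finish}
Let $H$ be a graph on $V$ in which all deficits are at most $1$, and let $U$ meet the positive set of every pattern of deficit $1$. One can find in polynomial time at most $2|U|$ new edges that bring the vulnerability to at most $-k$. If $n\ge2k+3$, then $|U|+1$ edges suffice. If all degrees exceed $k$, then $|U|$ edges suffice.
\end{proposition}
\begin{proof}
The indicator vector of $U$ is a cover. Before each step we shrink $U$ so that this cover is minimal. For $i\in U$, let ${\cal T}_i$ be the non-empty family of the patterns of deficit $1$ with $x^+\cap U=\{i\}$. By (\ref{eq:delta}) it is closed under $\sqcap$, $\sqcup$ and $\ominus$. Call $i$ {\em cheap} if some node $j\ne i$ is negative in no member of ${\cal T}_i$. Then $ij$ is a new edge that destroys all of ${\cal T}_i$, after which $i$ can be removed from $U$. Such an edge can be recognized by Proposition \ref{minmax}.

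Let $z$ be obtained by applying $\sqcap$ to all the members of ${\cal T}_i$. If $z$ has a second positive node, then $i$ is cheap. So a node $i$ that is not cheap has $z^+=\{i\}$, and its degree is $k\le n-2$. Join it to any non-neighbor. Now either ${\cal T}_i$ is empty or $i$ is cheap. This proves the bounds $2|U|$ and $|U|$.

For the remaining bound, it suffices to show that at most one node of $U$ is not cheap when $n\ge2k+3$. Let $i$ be such a node. We claim that every $j\notin N(i)\cup\{i\}$ is positive in some member of ${\cal T}_i$. Take $x\in{\cal T}_i$ with $x_j=-1$, and put $A=x^+\setminus\{i\}$ and $B=x^-\setminus N(i)$. Then $|A|=|B|$. As all deficits are at most $1$, each $A'\subseteq A$ has at least $|A'|$ neighbors in $B$. By Hall's theorem there is a perfect matching between $A$ and $B$.

Let $l$ be the mate of $j$, and take $y\in{\cal T}_i$ with $y_l=-1$. The conflict set $D$ of $x$ and $y$ lies in $A\cup B$, and $\delta(x\ominus y)=1$ gives $|D\cap A|=|D\cap B|$. The nodes of $D\cap B$ are positive in $y$, so their mates lie in $D\cap A$, and therefore exhaust it. Since $l\in D\cap A$, we get $y_j=1$, as claimed.

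If two nodes $i,i'\in U$ are not cheap and $n\ge2k+3$, some other node $j$ is adjacent to neither. It is positive in some $x\in{\cal T}_i$ and in some $y\in{\cal T}_{i'}$. Then $x\sqcap y$ has deficit $1$ and no positive node in $U$, a contradiction.
\end{proof}

\subsection{Serving the nodes with many tokens}

Arbitrary pairings can leave about $k^2/4$ tokens unpaired. We now choose the first pairings so that any excess over two tokens per node is paid for by the lower bound. We begin with a one-sided problem, in which the nodes of a set $R$ receive edges but are never victims.

\begin{proposition} \label{submodular}
Fix $R\subseteq V$. The function $\rho(X)=\tau_G(\emptyset,R)-\tau_G(X,R)$ is monotonically increasing and submodular on the subsets of $R$.
\end{proposition}
\begin{proof}
We omit $G$ and $R$ from the notation. The family $\PP(X)$ shrinks as $X$ grows, which gives monotonicity. Given $X,Y\subseteq R$, successively choose minimal covers $c_1\ge c_2\ge c_3$ of $\PP(X\cap Y)$, $\PP(X)$ and $\PP(X\cup Y)$. By Proposition \ref{minmax} it suffices to show that $c_1-c_2+c_3$ covers $\PP(Y)$.

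Let $y\in\PP(Y)$. If $c_2(y^+)=0$, we are done because $\delta(y)\le c_1(y^+)$. Otherwise $y$ shares a positive node with some $x\in\PP(X)$ that is tight for $c_2$. We have $x\sqcap y\in\PP(X\cap Y)$. Since neither pattern has a positive node in $R$, we also have $x\sqcup y\in\PP(X\cup Y)$. By (\ref{eq:delta}),
\begin{align*}
\delta(y)&\le c_3(x^+\cup y^+)+c_1(x^+\cap y^+)-c_2(x^+)\\
&\le c_3(y^+)+(c_1-c_2)(x^+\cap y^+)\le(c_1-c_2+c_3)(y^+). \qedhere
\end{align*}
\end{proof}

We use the following theorem of Edmonds \cite{Edmonds}. Let $\rho$ be integer-valued, increasing and submodular on the subsets of $R$, with $\rho(\emptyset)=0$, and let $u\in\mathbb{Z}_{\ge0}^R$. Then there are an integer vector $p$ with $0\le p\le u$ and a set $X\subseteq R$ such that
\begin{equation} \label{eq:edmonds}
p(Y)\le\rho(Y)\ \text{ for all }Y\subseteq R,\qquad p(R)=u(R\setminus X)+\rho(X).
\end{equation}
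Both can be found in polynomial time by submodular function minimization, provided $\rho$ can be evaluated in polynomial time \cite{GLS}.

\begin{proposition} \label{oneside}
Let $R\subseteq V$, $T=V\setminus R$ and $u\in\mathbb{Z}_{\ge0}^R$, and let $c\in\mathbb{Z}_{\ge0}^T$ be a minimal cover of $\PP_G(\emptyset,R)$. One can find in polynomial time a set $X\subseteq R$ and a set $A$ of new edges between $T$ and $R$ such that $d_A\le u$ on $R$, the vector $c-d_A$ on $T$ covers $\PP_{G+A}(\emptyset,R)$, and
$$|A|=u(R\setminus X)+c(T)-\tau_G(X,R).$$
\end{proposition}
\begin{proof}
The function of Proposition \ref{submodular} is $\rho(Y)=c(T)-\tau_G(Y,R)$. Take $p$ and $X$ as in (\ref{eq:edmonds}). We construct $A$ with $d_A=p$ on $R$, one edge at a time, preserving the minimality of $c$ and the inequalities $p(Y)\le\rho(Y)$.

Suppose $p\ne0$. Call a subset $Y$ of the support of $p$ {\em saturated} if $p(Y)=\rho(Y)$. By submodularity, saturated sets are closed under intersection. If there is a non-empty saturated set, let $Y_0$ be a minimal one and choose $w\in Y_0$. Otherwise choose any $w$ with $p_w>0$.

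Since $\rho(\{w\})>0$, the cover $c$ is not minimal for $\PP_G(\{w\},R)$. So $c'=c-\chi_b$ covers this family for some $b\in T$. If $b$ and $w$ were adjacent, every pattern positive at $b$ would be negative at $w$, and $c'$ would cover $\PP_G(\emptyset,R)$. Hence $bw$ is a new edge, and the same argument shows that $c'$ covers $\PP_{G'}(\emptyset,R)$ for $G'=G+bw$.

The members of $\PP_G(\emptyset,R)$ destroyed by $bw$ are those with $x_b=1$ and $x_w=0$. A family with disjoint positive sets has at most one such member, and we can repair it by setting $x_w=-1$. Thus $\tau_{G'}(\emptyset,R)\ge c'(T)$, and $c'$ is minimal. The function $\rho'$ of $G'$ satisfies $\rho'(Y)\ge\rho(Y)-1$, with equality if $w\in Y$.

It remains to check that $p'=p-\chi_w$ satisfies $p'(Y)\le\rho'(Y)$. By monotonicity we may assume that $Y$ lies in the support of $p$. The inequality is clear if $Y$ is empty, contains $w$, or is not saturated. In the remaining case $Y_0$ exists, and $Y\cap Y_0=\emptyset$ by its minimality. As $\rho'$ is submodular,
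\[
\rho'(Y)\ge\rho'(Y\cup Y_0)-\rho'(Y_0)=\rho(Y\cup Y_0)-\rho(Y_0)\ge p(Y). \qedhere
\]
\end{proof}

From now on, $m$ is a minimal cover of $G$ and $t=m(V)=t_k(G)$. A set $F$ of new edges is {\em admissible} if its {\em residual} $r=m-d_F$ is non-negative and covers $G+F$. By item 2 of Proposition \ref{covers}, $r$ is then a minimal cover of $G+F$, and subsets of admissible sets are admissible. By item 1, two non-adjacent nodes can always be paired if each holds at least two tokens.

\begin{proposition} \label{spread}
One can find in polynomial time a set $X\subseteq V$ and an admissible set of edges whose residual $r$ satisfies
\begin{equation} \label{eq:excess}
\sum_{i\in V}\max\{r_i-2,0\}\le2\Phi_k(G,X)-t.
\end{equation}
\end{proposition}
\begin{proof}
{\em Step 1: finding the nodes to be served.} We maintain a set $M$ of new edges, initially empty, such that $s=m-d_M$ is at least $1$ at every endpoint of $M$. Let $L=\{i:s_i\ge2\}$. If two nodes of $L$ are non-adjacent in $G+M$, add the edge between them to $M$.

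Otherwise $L$ is a clique of $G+M$. Draw an arc from $w\in L$ to $w'\in V$ whenever $bw'\in M$ for some node $b\ne w$ that is not adjacent to $w$ in $G+M$. Such a node $b$ is outside $L$. Suppose there is a directed path $w_0,\dots,w_l$ with $s_{w_0}\ge3$ and $w_l\notin L$, whose arcs are given by $b_1,\dots,b_l$. Replace each edge $b_iw_i$ of $M$ by $b_iw_{i-1}$. The removed edges are distinct, and so are the added ones, since $w_0,\dots,w_{l-1}$ are distinct nodes of $L$ and no $b_i$ is in $L$. The effect on $s$ is to move one unit from $w_0$ to $w_l$.

The first operation increases $|M|$ and does not increase $\sum_i\max\{s_i-2,0\}$. The second preserves $|M|$ and decreases this sum. So after polynomially many operations neither applies. Let $W$ consist of the nodes with $s_i\ge3$ and the nodes reachable from them along arcs. Then $W\subseteq L$, and $s_i\le2$ outside $W$.

Let $R$ consist of $W$ and of the endpoints of those edges of $M$ that miss $W$. Put $T=V\setminus R$. Let $M_0$ be the set of the edges of $M$ inside $R$, and $M_1=M\setminus M_0$. All edges of $M_1$ join $T$ to $W$. Every $i\in R$ has $m_i\ge2$, and hence $m_i=k+1-d_i$. Moreover,
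\begin{equation} \label{eq:full}
\text{every $w\in W$ is adjacent in $G+M_0$ to every other node of $R$.}
\end{equation}
Indeed $W$ is a clique. If $ij\in M$ misses $W$ and $i$ were not adjacent to $w$, there would be an arc from $w$ to $j$, and $j$ would be in $W$.

{\em Step 2: serving them.} Put $u_w=m_w-d_{M_0}(w)-1$ for $w\in W$, and $u=0$ on $R\setminus W$. Note that $u_w\ge d_{M_1}(w)$. All nodes of $R$ hold tokens, so by item 4 of Proposition \ref{covers} the restriction of $m$ to $T$ is a minimal cover of $\PP_G(\emptyset,R)$. Apply Proposition \ref{oneside} to obtain $A$ and $X$. Since $\rho$ is increasing and $u$ vanishes outside $W$, we may replace $X$ by $X\cap W$ and still have
\begin{equation} \label{eq:A}
|A|\ge u(W\setminus X)+m(T)-\tau_G(X,R).
\end{equation}
The residual of $M_0\cup A$ is positive on $R$. So a pattern of $G+M_0+A$ whose positive nodes hold no tokens belongs to $\PP_{G+A}(\emptyset,R)$, and has deficit at most $0$. The sum of degree and tokens has not changed at any node. By item 1 of Proposition \ref{covers}, $M_0\cup A$ is admissible.

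{\em Step 3: rebalancing.} Suppose some $b\in T$ has residual at least $3$. Since $m_b-d_{M_1}(b)=s_b\le2$, there is an edge $bw\in M_1\setminus A$. If $d_A(w)=u_w$, then $A$ has an edge at $w$ that is not in $M_1$, and we delete it. Now $b$ and $w$ both hold at least two tokens, and we add $bw$ to $A$. This preserves admissibility, the bound $d_A\le u$ on $R$, and (\ref{eq:A}). It increases $|A\cap M_1|$, so the process stops.

The final residual $r$ is at most $2$ on $T$, equals $s\le2$ on $R\setminus W$, and equals $1+u_w-d_A(w)$ at $w\in W$. Therefore
\begin{equation} \label{eq:up}
\sum_{i\in V}\max\{r_i-2,0\}\le u(W)-|A|\le u(X)-m(T)+\tau_G(X,R).
\end{equation}

{\em Step 4: the certificate.} For $i\in R\setminus X$, let $e_i$ be the number of edges of $M_0$ from $i$ to $X$. By (\ref{eq:full}), the pattern with positive set $\{i\}$ and negative set $N(i)\cup X$ has deficit $m_i-e_i$. Adding these patterns to a family that attains $\tau_G(X,R)$, we get
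$$t_{k-|X|}(G-X)\ge\tau_G(X,R)+m(R\setminus X)-\sum_{i\in R\setminus X}e_i .$$
Again by (\ref{eq:full}), $2\bar e(X)+\sum_{i\in R\setminus X}e_i=d_{M_0}(X)$. Hence
\begin{align*}
2\Phi_k(G,X)&\ge2m(X)-d_{M_0}(X)+m(R\setminus X)+\tau_G(X,R)\\
&\ge m(R)+u(X)+\tau_G(X,R).
\end{align*}
Since $t=m(R)+m(T)$, this and (\ref{eq:up}) give (\ref{eq:excess}).
\end{proof}

\subsection{Computing the new links}

We can now prove the main result.

\begin{theorem} \label{main}
For every simple graph $G$ with $n$ nodes and every $0\le k\le n-2$,
$$a_{k-1}(G)\;\le\;\Phi_k(G)\;\le\;a_k(G)\;\le\;\Phi_k(G)+2k+2.$$
In time polynomial in $n$, one can find a set $X\subseteq V$ and sets $F'\subseteq F''$ of new edges such that
$$|F'|\le\Phi_k(G,X),\quad \vg_{G+F'}\le-k+1,\quad |F''\setminus F'|\le2k+2,\quad \vg_{G+F''}\le-k.$$
If $n\ge2k+3$, then $2k+2$ can be replaced by $k+2$ in both places.
\end{theorem}
\begin{proof}
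By Corollary \ref{lower} it suffices to construct the sets. Start from the admissible set of Proposition \ref{spread} and pair nodes while possible. This yields an admissible set $F$ whose residual $r$ still satisfies (\ref{eq:excess}). Let $U$ be the support of $r$. Proposition \ref{stuck} applies to $G+F$, so $|U|\le k+1$.

Each node $i$ has degree at least $k+1-r_i$ in $G+F$. By adding at most $r_i-1$ arbitrary new edges at each $i\in U$, we make all degrees at least $k$. The resulting set $F'\supseteq F$ satisfies
\begin{equation} \label{eq:count}
|F'|\le\frac{t-r(U)}2+\sum_{i\in U}(r_i-1)=\frac t2+\frac12\sum_{i\in U}(r_i-2)\le\Phi_k(G,X).
\end{equation}
A pattern of $G+F'$ with one positive node has deficit at most $1$ because of the degrees. Any other pattern has deficit at most $1$ by item 2 of Proposition \ref{stuck}. Hence $\vg_{G+F'}\le-k+1$. Every pattern of positive deficit has a positive node in $U$, so Proposition \ref{finish} provides $F''$.
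\end{proof}

If we use only $X=\emptyset$ in the lower bound, the error becomes quadratic in $k$. We will see in Section \ref{examples} that this cannot be avoided.

\begin{corollary} \label{simple}
If $n\ge2k+3$, then $\displaystyle \frac{t_k(G)}2\le a_k(G)\le\frac{t_k(G)}2+\frac{(k+2)^2}8+1$.
\end{corollary}
\begin{proof}
The lower bound is $\Phi_k(G,\emptyset)$. By (\ref{eq:count}) and Proposition \ref{finish}, $|F''|\le t/2+r(U)/2+1$. By Proposition \ref{stuck}, $r(U)\le|U|(k+2-|U|)\le(k+2)^2/4$.
\end{proof}

\subsection{The limits of efficient computation}

Call a graph {\em light} if it has no triangle and its degrees are at most $3$. The complement of a light graph with $n$ nodes has vulnerability at most $5-n$. Indeed, its non-empty independent sets are single nodes, with at least $n-4$ neighbors, and pairs, with $n-2$ neighbors.

We use this to reduce from the independent set problem. There is a constant $\varepsilon>0$ for which the following is NP-hard \cite{BK}: given a graph $Q$ with $\ell$ nodes and degrees at most $3$, and an integer $g\le\ell$, distinguish between $\alpha(Q)\ge g$ and $\alpha(Q)\le g-\varepsilon\ell$. Here $\alpha$ is the independence number.

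\begin{theorem} \label{hard}
There is a constant $c>0$ such that, given $G$, $k$ and an integer $b$, it is NP-hard to distinguish between $a_k(G)\le b$ and $a_k(G)>b+ck$. This holds on the instances with $k=n-5$ and, for each fixed $\gamma>0$, on the (possibly disconnected) instances with $k\le n^\gamma$.
\end{theorem}
\begin{proof}
We build a graph $H$ from $Q$ and $g$. For each node $v$ of $Q$, take a {\em wheel}: a rim cycle $v^1,\dots,v^6$ and a hub joined to it by six spokes. Add $3\ell$ {\em selectors}, each with two pendant neighbors of its own. They are of three types:
\begin{enumerate}
\item for each edge $uv$ of $Q$, a selector joined to one odd-numbered rim node of $u$ and one of $v$, with different edges using different rim nodes;
\item $g$ selectors joined to all the nodes $v^2$;
\item $3\ell-|E(Q)|-g$ selectors joined to all the rim nodes.
\end{enumerate}
The graph $H$ has $16\ell$ nodes. A light subgraph has at most $9$ edges in each wheel and at most $3$ at each selector, so at most $18\ell$ edges in all.

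Suppose $Q$ has an independent set $I$ of size $g$. Take all rim edges and all pendant edges. Take the three odd spokes in the wheels of $I$, and the three even spokes in the other wheels. This leaves $3\ell$ rim nodes without a spoke, and we match the selectors to them. A selector of type 1 uses an end of its edge outside $I$, those of type 2 use the nodes $v^2$ with $v\in I$, and those of type 3 use the rest. We obtain a light subgraph with $18\ell$ edges.

Conversely, consider a light subgraph with $18\ell-s$ edges. Call a wheel or a selector {\em short} if it has fewer than $9$ or $3$ edges, respectively. Let $s_0$, $s_1$ and $s_2$ count the short wheels and the short selectors of types 1 and 2, so that $s_0+s_1+s_2\le s$. A wheel that is not short contains its whole rim and three alternate spokes. Its rim nodes with a spoke have no selector as a neighbor, and the others have at most one. Let $I$ be the set of the nodes of $Q$ whose wheels are not short and use the odd spokes.

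A selector of type 2 that is not short is adjacent to some $v^2$, where either $v\in I$ or the wheel of $v$ is short. Hence $|I|+3s_0\ge g-s_2$. The selector of any edge of $Q$ inside $I$ is short. Deleting one end of each such edge gives $\alpha(Q)\ge|I|-s_1\ge g-3s$. Thus
\begin{equation} \label{eq:light}
\text{every light subgraph of $H$ has at most $18\ell-\tfrac13(g-\alpha(Q))$ edges.}
\end{equation}

Put $k=16\ell-5$ and $b=|E(H)|-18\ell$. Let $G$ be the disjoint union of the complement of $H$ and a clique $K$, which is either empty or has at least $k+2$ nodes. The first choice gives $k=n-5$, and a clique of polynomial size gives $k\le n^\gamma$.

If $\alpha(Q)\ge g$, add to $G$ the $b$ edges of $H$ outside a light subgraph with $18\ell$ edges. The part on $V(H)$ then has vulnerability at most $-k$. So has $K$, if present, and hence so has their disjoint union. Thus $a_k(G)\le b$.

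Now let $\alpha(Q)\le g-\varepsilon\ell$ and $\vg_{G+F}\le-k$. Suppose $f$ edges of $F$ join $V(H)$ to $K$, with $f_i$ of them at node $i\in V(H)$. The other edges of $F$ are edges of $H$; let $H'$ be obtained by deleting them from $H$. Then $|F|-b=18\ell-|E(H')|+f$.

All degrees in $G+F$ are at least $k+1$, so node $i$ has degree at most $3+f_i$ in $H'$. The $6\ell$ pendant nodes have degree at most $1$. Summing degrees gives $|E(H')|\le18\ell+f/2$. Moreover, a triangle of $H'$ whose nodes all have $f_i=0$ would be an independent set of $G+F$ with at most $k+2$ neighbors, which is impossible. So $H'$ becomes light when we delete the at most $4f$ edges at the nodes with $f_i>0$. Using (\ref{eq:light}), we obtain
$$|F|-b\ge\frac f2\qquad\text{and}\qquad|F|-b\ge\frac{\varepsilon\ell}3-3f.$$
Six times the first inequality plus the second gives $|F|-b\ge\varepsilon\ell/21$. Since $k<16\ell$, we may take $c=\varepsilon/336$.
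\end{proof}

We remark that the value $n-5$ cannot be increased unless ${\rm P}={\rm NP}$. A graph has vulnerability at most $3-n$ only if it is complete. It has vulnerability at most $4-n$ exactly when its complement has no triangle and has degrees at most $2$. So computing $a_{n-4}(G)$ is the maximum triangle-free simple 2-matching problem in the complement of $G$, which is polynomial \cite{Hartvigsen,Paluch}.

\section{Examples} \label{examples}

\subsection{Artificial networks}

The closed community of Section \ref{informal} shows why the set $X$ is needed in (\ref{eq:phi}). Let $k$ be even, $n\ge2k+3$ and $q=k/2+1$, and let $G$ be the disjoint union of two cliques with $q$ and $n-q$ nodes. Giving $k+2-q$ tokens to each node of the small clique yields a minimal cover, so $t_k(G)=(k+2)^2/4$. Taking the small clique as $X$ gives $a_k(G)\ge t_k(G)$. Hence $a_k(G)-t_k(G)/2\ge(k+2)^2/8$, and the error term in Corollary \ref{simple} is sharp to within one edge.

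The error term in Theorem \ref{main} must be linear in $k$, independently of any complexity assumption. Let $G$ be the complement of $n/3\ge2$ disjoint triangles, and let $k=n-5$. The only independent sets with $v_G(S)>-k$ are the $n/3$ triples, and each needs one new edge inside it. So $a_k(G)=t_k(G)=n/3$. Every node has $k+1-d_i=-1$, and $t_{k-|X|}(G-X)\le t_k(G)$ for all $X$. Hence $\Phi_k(G)=n/6$, and $a_k(G)-\Phi_k(G)=(k+5)/6$.

\subsection{Real networks}

For $k=0$ the answer is elementary, and our construction recovers it. Let $G$ have no isolated nodes, and let $\vg_G>0$. If two patterns have disjoint positive sets, then $\delta(x\sqcap y)\le0$, so $\delta(x\sqcup y)\ge\delta(x)+\delta(y)$. It follows that $t_0(G)=\vg_G$. Pairing leaves at most one token by Proposition \ref{stuck}, and this token costs one edge by Proposition \ref{finish}. Thus
$$a_0(G)=\lceil\vg_G/2\rceil .$$
The terrorist, collaboration, power grid and Internet networks studied in \cite{BFR} have reported vulnerabilities $1$, $14$, $575$ and $16362$. They therefore need exactly $1$, $7$, $288$ and $8181$ new links to cease being vulnerable. For the next target, negative vulnerability, Theorem \ref{main} gives a solution with at most three links more than the optimum on any network with at least five nodes. We have not run the algorithm on these data.

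\section{Related literature} \label{related}

The vulnerability measure comes from \cite{BFR}. Its negative is a version, for general graphs, of the surplus of matching theory \cite{LP}. Up to the substitution $x\mapsto1-x$, our patterns are the 2-vertex covers with a zero entry that are used in \cite{BFR} to compute it.

The closest augmentation results concern bipartite graphs. B\'erczi, Iwata, Kato and Yamaguchi \cite{BIKY} find the fewest edges that make a bipartite graph Dulmage--Mendelsohn irreducible, which is a surplus-one condition on one side. Their exact formula is a maximum over disjoint sets, like our $t_1$. They derive it from the theorem of Frank and Jord\'an \cite{FJ} on covering pairs of sets by directed edges. Our setting differs for three reasons:
\begin{enumerate}
\item their new edges respect the bipartition, whereas a bipartite graph never has negative vulnerability;
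\item a union of independent sets need not be independent, so the theorem of Frank and Jord\'an does not apply directly;
\item their problem is polynomial, whereas ours is NP-hard when $k$ is part of the input.
\end{enumerate}
Proposition \ref{oneside} is nevertheless modeled on the degree-constrained results of \cite{FJ}. The operations $\sqcap$ and $\sqcup$ are standard in the theory of bisubmodular functions \cite{AF}. In a related signed setting, Matsuoka and Sato \cite{MS} make a bidirected graph strongly connected with at most one arc more than the optimum.

The plan of first choosing a minimal degree vector and then pairing its units is the splitting-off method, used by Cai and Sun \cite{CS} and by Frank \cite{Frank} for edge-connectivity. Step 1 of Proposition \ref{spread} is an alternating path argument of the kind used for degree-constrained subgraphs, and the set $X$ in (\ref{eq:phi}) plays a role similar to that of a barrier in Tutte's factor theorem \cite{LP}.

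Our problem also resembles undirected node-connectivity augmentation. Jackson and Jord\'an \cite{JJ} solved that problem for each fixed target, and V\'egh \cite{Vegh} solved it when the connectivity is to be raised by one. Its general complexity is listed as open in \cite{KT}. The passage to the complement in Theorem \ref{hard} follows the known relation between $(n-3)$-connectivity augmentation and square-free 2-matchings \cite{BerKob}.

\section{Conclusion} \label{conclusion}

The number of links needed to bring the vulnerability of a network down to $-k$, for $0\le k\le n-2$, is given by $\Phi_k(G)$ up to an additive error of $2k+2$. The same number $\Phi_k(G)$ of links always suffices for the target $-k+1$. Both solutions can be found in polynomial time, together with a set $X$ that certifies their quality. When $k$ is part of the input, an additive error proportional to $k$ is unavoidable for polynomial algorithms, unless ${\rm P}={\rm NP}$.

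Theorem \ref{hard} needs $k$ to grow with the instance. For a fixed $k\ge1$ our algorithm has a constant additive error, and it remains to decide whether this error can be removed in polynomial time.

\end{document}
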